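# Exact extremal statistics in the expanding 1d Coulomb gas: hard rods in white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Brownian like-charges on a line, repelling through the $1d$ Coulomb force, with no trap. If they start from one point, we prove that for every $N$ and each fixed time $t$ their ordered positions have the law of the successive addition energies of hard rods in a random potential. As $N\to\infty$, the centred rightmost charge converges in law to $\sup_{s\ge0}[B(s+t)-B(s)-s]$, where $B$ is a Brownian motion. This law differs from the Tracy–Widom law and from the edge law of the trapped Coulomb gas, although the large deviation functions are those of the trapped gas. For arbitrary initial positions, we express the law of the rightmost charge through the rod ground state and as an explicit contour integral. For the point start, a generating function of these laws over $N$ is a Fredholm determinant.

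---

The Tracy–Widom (TW) distribution [1] describes both the rightmost charge of Dyson's log-gas and the ground-state energy of a directed polymer in a random medium [2]. At $\beta=2$ these two descriptions are tied by an identity valid for every $N$. If $N$ log-charges perform Dyson's Brownian motion from the origin, then [3, 4]

$$
x_{\max}(t)\overset{d}{=}\max_{0=s_0\le s_1\le\dots\le s_N=t}\ \sum_{i=1}^N\,[B_i(s_i)-B_i(s_{i-1})],\tag{1}
$$

where the $B_i$ are independent Brownian motions. The other charges have similar representations [5]. Identities of this kind, together with determinantal formulas, account for much of the reach of the TW law.

Dhar, Kundu, Majumdar, Sabhapandit and Schehr [6] replaced the logarithm by the true $1d$ Coulomb potential. For the equilibrium gas in a harmonic trap, with coupling $\alpha$, they found a new edge law satisfying

$$
F_\alpha'(x)=A(\alpha)\,e^{-x^2/2}F_\alpha(x+4\alpha).\tag{2}
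$$

They also found a third-order transition in its large deviations. They closed by pointing to the lack of a determinantal structure and to the problem of correlations. Other backgrounds [7] and other interactions [8] have since been studied. It is natural to ask whether the $1d$ Coulomb gas has any counterpart of (1).

A log-gas expanding from a point has the same law, up to scale, as a trapped log-gas in equilibrium. For the $1d$ Coulomb force these are different problems, and we show that the expanding gas does have such a counterpart. In suitable units its equation of motion is

$$
dX_i=\frac12\sum_{j\ne i}\operatorname{sgn}(X_i-X_j)\,dt+dW_i,\qquad i=1,\dots,N,\tag{3}
$$

with independent standard Brownian motions $W_i$. The drift is bounded, so there is a unique weak solution. This model is known as repulsive ranked diffusion, and it maps to the delta Bose gas [9]. Flack, Le Doussal, Majumdar and Schehr [10] wrote its joint density as an $N$-fold integral and found an expanding crystal at long times. To our knowledge, its edge law at finite time and large $N$ was not known.

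Let $x_1(t)\ge\dots\ge x_N(t)$ be the ordered positions, and put $y_k(t)=x_k(t)-(N-1)t/2$. In this moving frame, a charge with $j$ charges to its right has drift $-j$.

The disordered system is a gas of hard rods of length $t$ in the box $[0,Nt]$. Let $B$ be a standard Brownian motion. Let $E_1,\dots,E_{N-1}$ be exponential variables, $E_j$ with rate $N-j$, independent of each other and of $B$. A rod placed on $(s,s+t)$ gains the energy

$$
U_N(s)=B(s+t)-B(s)-s-\sum_{j=1}^{N-1}E_j\,\mathbf 1\{s<jt<s+t\}.\tag{4}
$$

It thus feels white noise, a uniform field and $N-1$ point defects. Set $M_0^N=0$. For $1\le k\le N$, the best total gain of $k$ rods is

$$
M_k^N=\max\Big\{\sum_{i=1}^kU_N(s_i):\ s_1\ge0,\ \ s_{i+1}\ge s_i+t,\ \ s_k\le(N-1)t\Big\}.\tag{5}
$$

Our main result is the following.

**Theorem 1.** *Let all charges start at $0$. For every $N$ and every fixed $t>0$,*

$$
\big(y_k(t)\big)_{1\le k\le N}\overset{d}{=}\big(M_k^N-M_{k-1}^N\big)_{1\le k\le N}.\tag{6}
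$$

For large $N$ the defects disappear. Define $M_k$ as in (5), with the gain $U(s)=B(s+t)-B(s)-s$ and no upper bound on $s_k$. Put $\eta_k=M_k-M_{k-1}$.

**Corollary 2.** *In the same setting, $(y_1(t),\dots,y_k(t))$ converges in law to $(\eta_1,\dots,\eta_k)$ for each $k$ as $N\to\infty$. In particular, $y_1(t)$ has the limiting distribution function*

$$
G_t(w)=\mathbb P\Big(\sup_{s\ge0}\,[B(s+t)-B(s)-s]\le w\Big).\tag{7}
$$

The edge law is therefore a boundary-crossing probability for Slepian's process [11]. The same rods solve the extremal problem for every initial condition. Their ground-state gain at a cost $w$ per rod is

$$
H(w)=\max_{k\ge0}\,(M_k-kw)=\sum_{k\ge1}(\eta_k-w)_+ .\tag{8}
$$

We write $\varphi_t$ and $\mathcal N_t$ for the density and distribution function of a centred Gaussian of variance $t$, and $\bar{\mathcal N}_t=1-\mathcal N_t$.

**Theorem 3.** *Let the charges start at $a_1\ge\dots\ge a_N$, and let $t>0$. Then*

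$$
\mathbb P\big(y_1(t)\le w\big)=\mathbb E\exp\Big[-\sum_{i=1}^NH(w-a_i)\Big].\tag{9}
$$

*Both sides equal*

$$
\int\prod_{i<j}\frac{z_i-z_j}{z_i-z_j+1}\ \prod_{k=1}^N\frac{e^{(z_k-k+1)(w-a_k)+\frac t2[z_k^2-(k-1)^2]}}{z_k-N+1}\,\frac{dz_k}{2\pi i},\tag{10}
$$

*where each $z_k$ runs upwards along $\operatorname{Re}z=N$. When all $a_i=0$, call this probability $Q_N(w)$, and set $Q_0=1$. Then, for real $b$,*

$$
\sum_{N\ge0}\frac{\zeta^N}{N!}\,e^{-\sum_{j=0}^{N-1}(jb-j^2t/2)}\,Q_N\big(b-(N-1)t\big)=\det(1+\zeta K_b),\tag{11}
$$

*where $K_b(v,v')=e^{-(v+v')/2}\,\mathcal N_t(b+v-v')$ on $(0,\infty)$.*

Equation (9) says that $y_1(t)$ has the law of $\max_i(a_i+\xi_i)$, where, given $B$, the $\xi_i$ are independent with distribution function $e^{-H}$. Averaging it over the Gibbs measure of [6] gives the law of the rightmost charge after the trap is switched off. Read in the other direction, (9) and (10) give all joint moments of the bounded field $e^{-H}$. These moments determine the law of the whole edge process $(\eta_k)$.

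**Theorem 4.** *Let all charges start at $0$, fix $t>0$, and put $Q_\infty=G_t$. There is a constant $C_t$ such that, for $1\le N\le\infty$,*

$$
0\le-\ln Q_N(w)-\frac1{2t}\sum_{j=0}^{N-1}(-w-jt)_+^2\le C_t(1+w^2)\qquad(w\le0),\tag{12}
$$

$$
\bar{\mathcal N}_t(w)\le1-Q_N(w)\le\bar{\mathcal N}_t(w)+\varphi_t(w)\qquad(w\in\mathbb R).\tag{13}
$$

*For $N=\infty$, the upper bound in (13) is exact up to $O(e^{-w^2/t+C_tw})$ as $w\to+\infty$. For finite $N$, all $k\le N$ and all $r>0$,*

$$
\mathbb P\Big(\big|x_k(t)-\tfrac{N+1-2k}{2}\,t\big|>r\Big)\le2\big[\bar{\mathcal N}_t(r)+\varphi_t(r)\big].\tag{14}
$$

By (14), each charge stays near its site in the expanding crystal, uniformly in $N$ and $k$. The right tail is $1-G_t(w)\sim\varphi_t(w)$, whereas (2) gives $1-F_\alpha(x)\sim A(\alpha)e^{-x^2/2}/x$. Hence no affine change of variable turns $G_t$ into any $F_\alpha$. The Gaussian decay also separates $G_t$ from the TW laws.

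We now derive these results. The longer steps are proved in the Supplementary material.

*Lattice gas:* Fix $0<q<1$. Place $N$ particles on $\mathbb Z$ and rank them $0,\dots,N-1$ from the right, breaking ties by label. The particle of rank $j$ jumps one step to the right at rate $q^j$. Let $Y_1\ge\dots\ge Y_N$ be the ordered positions. This chain is known from random matrices over finite and $p$-adic fields [12, 13]. If $q=e^{-\epsilon}$, $T=t/\epsilon^2$ and $\epsilon Y(0)\to a$, then as $\epsilon\to0$

$$
\big(\epsilon\,[Y_k(T)-T]\big)_k\Rightarrow\big(y_k(t)\big)_k ,\tag{15}
$$

where the gas on the right starts from $a$ (Section III).

Now let $\Pi$ be a Poisson process on $(0,NT]$ with intensity $q^j$ on $(jT,(j+1)T]$. Let $e_1,\dots,e_{N-1}$ be geometric variables with $\mathbb P(e_j\ge l)=q^{(N-j)l}$, independent of each other and of $\Pi$. Define $V_k$ as in (5), with rods of length $T$ and the gain

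$$
\Pi(s,s+T]-\sum_{j=1}^{N-1}e_j\,\mathbf 1\{s<jT<s+T\}.
$$

The key step, proved in Sections I and II, is the exact identity

$$
\big(Y_1(T)+\dots+Y_k(T)\big)_{k\le N}\overset d=(V_k)_{k\le N}\qquad\text{if }Y(0)=0.\tag{16}
$$

We obtain it by computing in two ways the dimension of a space of polynomials that vanish when too many variables coincide. One ordering of the monomials produces the gas, and another produces the rods.

The closest earlier result is that of Imamura, Mucciconi and Sasamoto [14], who describe $q$-Whittaker measures by Greene invariants on a twisted cylinder. The counting identity of Section I belongs to that circle of ideas and may be deducible from their bijection, which we do not use. Our first ordering adapts the Gröbner basis argument for Specht ideals [15]. The second is in the spirit of the functional models of Feigin and Stoyanovsky [16].

To deduce Theorem 1, take $q=e^{-\epsilon}$ and $T=t/\epsilon^2$. Then $\epsilon e_j\Rightarrow E_j$. By Donsker's theorem, in the uniform topology on $[0,Nt]$,

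$$
\epsilon\big(\Pi(0,s/\epsilon^2]-s/\epsilon^2\big)\Rightarrow B(s)-\int_0^s\lfloor r/t\rfloor\,dr .
$$

We have $\int_s^{s+t}\lfloor r/t\rfloor\,dr=s$, and the maximum in (5) is a Lipschitz function of the path and the defects. Hence $(\epsilon[V_k-kT])_k\Rightarrow(M_k^N)_k$. Together with (15) and (16), this proves (6).

*Large $N$ limit:* Write $E_j=E_j'/(N-j)$, with one fixed sequence of unit exponentials $E_j'$. Then $U_N\le U$ and $U_N\to U$ pointwise. Almost surely $U(s)\to-\infty$ as $s\to\infty$, so $M_k$ and $H(w)$ are attained by finite families of rods. Any such family fits in the box for large $N$. Therefore, almost surely,

$$
M_k^N\to M_k,\qquad H_N(w):=\max_{0\le k\le N}(M_k^N-kw)\to H(w).\tag{17}
$$

This proves Corollary 2. By (6), the increments of $M^N_k$, and hence those of $M_k$, are nonincreasing in $k$. This gives the second equality in (8) and its analogue for $H_N$.

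*Arbitrary initial positions:* Consider two lattice gases $Y$ and $Z$, with $N$ and $n$ particles, both listed in decreasing order. Put

$$
D(Y,Z)=q^{\sum_{i,l}(Y_i+Z_l)_+}.
$$

This is a form of the homomorphism count used in the moment method for random abelian groups [17].

A jump of $Y_i$ multiplies $D$ by $q^{n_i}$, where $n_i=\#\{l:Y_i+Z_l\ge0\}$. The generator of $Y$ therefore multiplies $D$ by

$$
\sum_iq^{i-1}(q^{n_i}-1)=-(1-q)\sum_{i,l:\ Y_i+Z_l\ge0}q^{i+l-2}.
$$

This expression is symmetric in the two gases. Since $D$ and the rates are bounded, $\mathbb E\,D(Y(T),Z(0))=\mathbb E\,D(Y(0),Z(T))$.

Let $\epsilon\to0$ along values for which $T=t/\epsilon^2$ is an integer. Take $Y_i(0)=\lfloor a_i/\epsilon\rfloor$ and $Z_l(0)=\lfloor-w/\epsilon\rfloor-T$. Applying (15) to both gases, and Theorem 1 to the second, gives

$$
\mathbb E\exp\Big[-n\sum_i(y_i(t)-w)_+\Big]=\mathbb E\exp\Big[-\sum_iH_n(w-a_i)\Big].\tag{18}
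$$

Letting $n\to\infty$ and using (17) proves (9). Formulas (10) and (11) are proved in Section IV.

*Left tail:* The gains $U_N(jt)$, $0\le j<N$, are independent Gaussians of mean $-jt$ and variance $t$. Thus $Q_N(w)\le\prod_j\mathcal N_t(w+jt)$, which gives the first inequality in (12).

For the second, let $\mathcal C$ be the set of paths whose oscillation on $[jt,(j+1)t]$ is at most $\frac12\max(1,w+(j-1)t)$ for every $j\ge0$. This set is symmetric. By independence of increments, $\mathbb P(B\in\mathcal C)\ge e^{-C_t(1+|w|)}$. A path in $\mathcal C$ increases by at most $\max(1,w+s)$ over $[s,s+t]$.

Let $\gamma$ be the piecewise linear function that starts at $0$, rises by $(1-w-jt)_+$ over $[jt,(j+1)t]$ for $j<N$, and is constant afterwards. Convexity of the positive part gives

$$
\gamma(s+t)-\gamma(s)\ge(1-w-s)_+\qquad\text{for }0\le s\le(N-1)t.
$$

So $B+\gamma\in\mathcal C$ implies $U_N(s)\le w$ on this range. The Cameron–Martin formula and the symmetry of $\mathcal C$ now give

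$$
Q_N(w)\ge\mathbb P(B\in\mathcal C)\,\exp\Big[-\frac1{2t}\sum_{j<N}(1-w-jt)_+^2\Big].
$$

This completes (12). In particular, $-\ln G_t(w)=|w|^3/(6t^2)+O(w^2)$ as $w\to-\infty$.

*Right tail:* Put $h(w)=\#\{k:\eta_k>w\}$. Formula (9) with $N=1$ reads $\mathbb E\,e^{-H(w)}=\mathcal N_t(w)$. Its right derivative is $\mathbb E[h\,e^{-H}]=\varphi_t$. Differentiation is allowed because $h$ is integrable, by the bound $\eta_k\le\sup_{s\ge(k-1)t}U(s)$, which follows by removing the last rod of an optimal family. Since $H=0$ when $h=0$, we obtain

$$
\bar{\mathcal N}_t+\varphi_t=\mathbb E\big[1+(h-1)e^{-H}\big]=1-G_t+\mathbb E\big[(h-1)_+e^{-H}\big].\tag{19}
$$

As $U(0)\le M_1^N\le M_1$, this proves (13).

The variable $M_k$ is a supremum of Gaussians of variance $kt$, and $k\eta_k\le M_k\le kM_1$. Gaussian concentration gives

$$
\mathbb P(\eta_k>w)\le e^{-k(w-\mathbb EM_1)^2/2t}\qquad(w>\mathbb EM_1).
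$$

Summing over $k\ge2$ bounds the last term of (19) as claimed.

Removing the last rod also gives $M_k^N-M_{k-1}^N\le\sup_{s\ge(k-1)t}U(s)$. The right side has the law of $M_1-(k-1)t$. Now (13) and the reflection symmetry of (3) yield (14).

*Large deviations:* Put $4\alpha=\sqrt t$ and $\hat x_{\max}=x_1(t)/(N\sqrt t)$. For the point start, (12) and (13) give

$$
\begin{aligned}
-\ln\mathbb P(\hat x_{\max}\le\omega)&=N^3\,\frac{(2\alpha-\omega)^3-(-2\alpha-\omega)_+^3}{24\alpha}+O(N^2),&&\omega<2\alpha,\\
-\ln\mathbb P(\hat x_{\max}>\omega)&=N^2\,\frac{(\omega-2\alpha)^2}{2}+O(N),&&\omega>2\alpha .
\end{aligned}
$$

These are exactly the rate functions of [6]. Both third-order transitions, at $\omega=\pm2\alpha$, therefore persist out of equilibrium, while the law joining the two tails changes.

*Conclusion:* The $1d$ Coulomb gas expanding from a point is, at each time, equivalent in law to a ground-state problem in a random medium. This gives the joint law of all charges and the full edge process. By duality it also gives the rightmost charge for any initial positions. The identity (6) concerns one time only, and it does not represent the trapped Gibbs measure. Whether $F_\alpha$ itself has a variational description remains open. It would also be interesting to find a model interpolating between (1) and (6).

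---

# Supplementary material

## I. A counting identity

Partitions are written $\nu_0\ge\nu_1\ge\cdots$, with rows numbered from $0$. For a sequence $\nu$, let $\Sigma_k\nu$ be the sum of its first $k$ entries, and $\nu^\downarrow$ its decreasing rearrangement. Dominance, $\mu\trianglerighteq\nu$, means $\Sigma_k\mu\ge\Sigma_k\nu$ for all $k$.

Fix positive integers $m_1,\dots,m_p$ with sum $m$, and numbers $0<\theta_1<\dots<\theta_p<1$. A *pattern* is a sequence $J=(J_1,\dots,J_p)$ of subsets of $\{0,1,2,\dots\}$ with $\#J_s=m_s$. Its *degree* is the sum of all their elements. We attach two partitions of $m$ to a pattern.

The *gas shape* is $\lambda(J)=\lambda^p$, where

$$
\lambda^0=0,\qquad\lambda^s=(\lambda^{s-1}+\mathbf 1_{J_s})^\downarrow .
$$

For the *rod shape*, put a point at $j+\theta_s$ for each $j\in J_s$. A *window* is an interval $(c,c+1]$ with $c\in\mathbb R$. Let $C_k$ be the largest number of points covered by $k$ disjoint windows.

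The sequence $C_k$ is concave. To see this, merge optimal families of $k-1$ and $k+1$ windows, and list the $2k$ windows from left to right. Among any three consecutive windows, two come from the same family. So the odd-numbered windows are disjoint, and so are the even-numbered ones. This gives $C_{k-1}+C_{k+1}\le2C_k$.

Since $C_k=m$ for large $k$, there is a partition $\kappa(J)$ of $m$ with $\Sigma_k\kappa(J)=C_k$. This is the rod shape, a Greene–Kleitman invariant [18].

**Proposition.** *For every degree $d$ and every partition $\nu$, the number of patterns of degree $d$ with $\lambda(J)=\nu$ equals the number with $\kappa(J)=\nu$.*

Introduce variables $z_{s,i}$, $1\le i\le m_s$, and call those with a given $s$ a *group*. Write $J_s=\{j_{s,1}<j_{s,2}<\cdots\}$ and $z^J=\prod z_{s,i}^{j_{s,i}}$. Let $\operatorname{Alt}$ be the signed sum over permutations of the variables within groups.

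The polynomials $a_J=\operatorname{Alt}z^J$, with $J$ of degree $d$, form a basis of the homogeneous degree-$d$ polynomials that are antisymmetric in each group. We say that $J$ *occurs* in $f$ if $a_J$ has a nonzero coefficient in $f$.

The *type* of a point $z\in\mathbb C^m$ is the partition formed by the multiplicities of its coordinate values. Let $\mathcal D$ be a set of partitions of $m$ that is closed downwards under dominance. Let $I_{\mathcal D}$ be the space of the above polynomials that vanish at every point whose type is not in $\mathcal D$. Let $n_\lambda(\mathcal D)$ and $n_\kappa(\mathcal D)$ count the degree-$d$ patterns whose gas shape, respectively rod shape, lies in $\mathcal D$. We compare both counts with $\dim I_{\mathcal D}$.

Given real numbers $\Theta_s$ that are distinct modulo $1$, define the *$\Theta$-weight* of a monomial $\prod z_{s,i}^{l_{s,i}}$ as $\sum(l_{s,i}+\Theta_s)^2$. It is invariant under permutations within groups, so each $a_J$ has a well-defined weight.

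**Lemma 1.** *Let $J$ have degree $d$, and let $\nu\in\mathcal D$. Suppose that the variables can be split into lists whose lengths are the column lengths of $\nu$, with the following property. If the $r$-th variable of a list, counted from $0$, has exponent $j_r$ in $z^J$ and lies in group $s_r$, then $u_r=j_r+\Theta_{s_r}$ satisfies*

$$
j_r\ge r,\qquad u_{r+1}-u_r\ge1 .
$$

*Then $I_{\mathcal D}$ contains a polynomial $c\,a_J+(\text{terms of smaller }\Theta\text{-weight})$ with $c>0$.*

*Proof.* For a list with variables $z_0,z_1,\dots$, form

$$
\prod_rz_r^{j_r-r}\prod_{r<r'}(z_{r'}-z_r)=\sum_\sigma\operatorname{sgn}(\sigma)\prod_rz_r^{j_r-r+\sigma(r)}.
$$

Let $f$ be the product over all lists. If $f(z)\ne0$, each value appears at most once in each list. Any $k$ values then occupy at most $\Sigma_k\nu$ coordinates. So the type of $z$ is dominated by $\nu$, and $\operatorname{Alt}f\in I_{\mathcal D}$.

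The term indexed by $\sigma$ has weight $\sum_r(u_r-r+\sigma(r))^2$. The sequence $u_r-r$ is nondecreasing. By the rearrangement inequality, the weight is at most $\sum u_r^2$, with equality exactly when $\sigma$ preserves each level set of $u_r-r$.

On such a level set all variables lie in one group, and $j_r-r$ is constant. A term of maximal weight is therefore $z^J$ with its variables permuted within groups, multiplied by the sign of that permutation. Each such term contributes $+a_J$ to $\operatorname{Alt}f$. ∎

For a fixed $\Theta$, the polynomials obtained from different patterns are linearly independent, by triangularity.

**Step 1: $n_\kappa(\mathcal D)\le\dim I_{\mathcal D}$.** Colour the points of $J$ from left to right. Give the point $u$ the least positive integer colour not used in $(u-1,u)$. Points of the same colour are then at distance at least $1$.

We claim that, for each integer $l\ge0$,

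$$
\#\{\text{points of colour}>l\}=\max_k\,(C_k-kl)=\sum_i\big(\kappa_i(J)-l\big)_+ .\tag{20}
$$

The second equality follows from the definition of $\kappa$. A window contains at most $l$ points of colour at most $l$, so the left side is at least the maximum.

For the reverse inequality, take the last point $u$ of colour greater than $l$, and the window $(u-1,u]$. Repeat with the last such point not exceeding $u-1$, and so on. These disjoint windows cover all points of colour greater than $l$. Each also contains exactly one point of each colour $1,\dots,l$. This proves (20).

Taking differences in (20) shows that the sizes of the colour classes are the column lengths of $\kappa(J)$. Within a class the integer parts of the points increase strictly, so $j_r\ge r$. Lemma 1 with $\Theta=\theta$ proves Step 1.

**Step 2: $n_\lambda(\mathcal D)\le\dim I_{\mathcal D}$.** Sorting $\lambda^{s-1}+\mathbf 1_{J_s}$ moves the raised entries to the beginning of each block of equal parts of $\lambda^{s-1}$. The new boxes therefore lie in rows $r_1<r_2<\cdots$ with $r_i\le j_{s,i}$. Put $z_{s,i}$ in the new box of row $r_i$.

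Use the columns of the resulting tableau as lists. Down a column the group index does not decrease, and within one group the exponent increases strictly. All exponents are at most $d$. Lemma 1 thus applies with $\Theta_s=(d+1)s+\theta_s$.

**Lemma 2.** *Let $\mu\trianglerighteq\lambda$ be partitions. Let $A'$ and $A$ be finite sets of equal size with $\Sigma_k\mathbf 1_{A'}\ge\Sigma_k\mathbf 1_A$ for all $k$. Then $\nu=(\mu+\mathbf 1_{A'})^\downarrow$ dominates $\pi=(\lambda+\mathbf 1_A)^\downarrow$.*

*Proof.* We have $\Sigma_k\nu\ge\Sigma_k(\lambda+\mathbf 1_A)$. The right side equals $\Sigma_k\pi$ at the ends of the blocks of equal parts of $\lambda$. Here the block of zeros may be ended anywhere beyond $\max A$.

Consider a block of value $v$, occupying rows $a,\dots,b-1$ and containing $e$ elements of $A$. Suppose that for some $0<i<b-a$,

$$
\Sigma_{a+i}\nu<\Sigma_{a+i}\pi=\Sigma_a\pi+vi+\min(i,e).
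$$

Since $\Sigma_a\nu\ge\Sigma_a\pi$, one of $\nu_a,\dots,\nu_{a+i-1}$ is at most $v$. All later parts are then at most $v$. Hence $\Sigma_b\nu<\Sigma_a\pi+v(b-a)+e=\Sigma_b\pi$, a contradiction. ∎

**Step 3: $\dim I_{\mathcal D}\le n_\lambda(\mathcal D)$.** We prove the following claim by induction on $p$, the case $p=0$ being trivial. *For every nonzero polynomial $f$ antisymmetric in each group, there are a pattern $J$ occurring in $f$ and a point $z$ with $f(z)\ne0$ whose type dominates $\lambda(J)$.*

Expand in the last group as $f=\sum_Af_A(z')\,a_A$. Among the sets with $f_A\ne0$, choose $A=\{j_1<\dots<j_{m_p}\}$ with the largest sum. By induction, some $J'$ occurs in $f_A$, and $f_A(z')\ne0$ at a point $z'$ of type $\mu\trianglerighteq\lambda(J')$.

List the distinct values in $z'$ as $v_0,v_1,\dots$, in order of decreasing multiplicity. Continue the list with new distinct values. The divided difference at the nodes $v_0,\dots,v_j$ sends $z^j$ to $1$ and all lower powers to $0$.

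Apply the divided difference of order $j_i$ to the $i$-th variable of $f(z',\cdot)$, for every $i$. By the choice of $A$, the result is $f_A(z')\ne0$. Hence

$$
f(z',v_{l_1},\dots,v_{l_{m_p}})\ne0\qquad\text{for some }l_i\le j_i .
$$

The $l_i$ are distinct by antisymmetry. This point has type $(\mu+\mathbf 1_{\{l_i\}})^\downarrow$, which dominates $\lambda(J',A)$ by Lemma 2. The claim follows.

Thus every nonzero $f\in I_{\mathcal D}$ contains a pattern with gas shape in $\mathcal D$. Projection onto these coefficients is injective, which proves Step 3.

**Step 4: $\dim I_{\mathcal D}\le n_\kappa(\mathcal D)$ when $\mathcal D=\{\nu:\Sigma_k\nu\le l\}$.** Let $0\ne f\in I_{\mathcal D}$. Choose a pattern $J$ of maximal $\theta$-weight among those occurring in $f$. As in Step 3, it suffices to show that $\kappa(J)\in\mathcal D$.

Suppose instead that $k$ disjoint windows cover more than $l$ points of $J$. Set the variables belonging to each window equal to one another. Every point so obtained has type outside $\mathcal D$, so $f$ becomes identically zero.

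Consider a monomial other than $z^J$ with the same image under this substitution. Its exponents differ from those of $z^J$ by integers $\delta_u$. These vanish outside the windows and sum to zero within each window.

The points $u$ of one window satisfy $|u-c|<1/2$ for some $c$. That window therefore changes the weight by

$$
\sum_u(2u\delta_u+\delta_u^2)=\sum_u\big[2(u-c)\delta_u+\delta_u^2\big].
$$

This is positive unless all its $\delta_u$ vanish. So no such monomial appears in $f$, and nothing cancels the image of $z^J$. This contradiction proves Step 4.

**Proof of the Proposition.** Steps 1 and 3 give $n_\kappa(\mathcal D)\le n_\lambda(\mathcal D)$ for every $\mathcal D$. Hence, summing over patterns of degree $d$,

$$
\sum_JF(\kappa(J))\ge\sum_JF(\lambda(J))\tag{21}
$$

for every function $F$ that is nondecreasing under dominance.

Steps 2 and 4 give the reverse inequality of counts for the sets $\{\Sigma_k\nu\le l\}$. So (21) is an equality for each $F=\Sigma_k$, and hence for the strictly increasing function $F_0=\sum_{k\le m}\Sigma_k$.

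Let $g$ be any function on partitions of $m$. For small $\delta>0$, both $F_0+\delta g$ and $F_0-\delta g$ are nondecreasing. Applying (21) to both gives $\sum_Jg(\kappa(J))=\sum_Jg(\lambda(J))$. ∎

## II. The lattice identity at finite $N$

We prove (16). The number $n$ of jumps of the gas and the number of points of $\Pi$ have the same Poisson law. We condition on $n\ge1$, the case $n=0$ being trivial.

In the gas, the ranks $j_1,\dots,j_n$ of the successive jumps are independent, with probabilities proportional to $q^j$ on $\{0,\dots,N-1\}$. Moreover, $Y(T)$ is the gas shape of $(\{j_1\},\dots,\{j_n\})$. The points of $\Pi$ can be written as $T(j_s+\tau_s)$, with $0<\tau_1<\dots<\tau_n<1$, and the $j_s$ have the same law as in the gas.

We first restate $V_k$ in discrete terms. Call the pairs $(i,s)$, with $i\in\mathbb Z$ and $1\le s\le n$, *main sites*, and order them lexicographically. Those with a given $i$ form *lap* $i$. The sites $(j_s,s)$ are occupied.

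A *rod* is a set of $n$ consecutive main sites. It is either a whole lap, or it meets laps $i-1$ and $i$, in which case it *straddles* $i$. The *value* of a disjoint family of rods is the number of occupied sites it covers, minus $e_i$ for each straddled $i\in\{1,\dots,N-1\}$. Then $V_k$ is the best value of $k$ rods inside the box formed by laps $0,\dots,N-1$.

**Lemma 3.** *For $k\le N$, allowing rods to leave the box does not increase the best value.*

*Proof.* A maximal run of rods straddling consecutive integers $i,\dots,i'$ lies in laps $i-1,\dots,i'$. No other rod meets these laps. If the run leaves the box, replace it by those of its laps that lie in the box. Also discard any whole laps outside the box. The value does not decrease, and the number of rods does not increase.

Now restore the number of rods one at a time. If there is a run, replace it by all its laps. Otherwise add an unused lap of the box. Neither operation decreases the value. ∎

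Add an independent variable $e_0$ with $\mathbb P(e_0\ge l)=q^{Nl}$, and put $r_i=e_0+\dots+e_i$. The pair $(r,j)$ ranges over

$$
0\le r_0\le\dots\le r_{N-1},\qquad j\in\{0,\dots,N-1\}^n .\tag{22}
$$

Its probability is proportional to $q^d$, where $d=\sum r_i+\sum j_s$. It suffices to prove (16) for the uniform law on the pairs with a fixed $d$.

Set $K=d+1$. Apply the Proposition to $K$ auxiliary sets of size $N$, followed by $n$ sets of size $1$, in degree $K\binom N2+d$. We compare the patterns whose shapes have at most $N$ parts.

*Gas shapes.* The first set is arbitrary, and we write it as $\{i+r_i:0\le i<N\}$. It produces the shape $(1^N)$. Any later element that is at least $N$ creates a further row. So the remaining auxiliary sets equal $\{0,\dots,N-1\}$, and all $j_s<N$.

These patterns correspond bijectively to the pairs (22) with the given $d$. Their shapes satisfy

$$
\Sigma_k\lambda=kK+Y_1(T)+\dots+Y_k(T),\qquad k\le N.\tag{23}
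$$

*Rod shapes.* Give the auxiliary site $i+\theta_s$, $s\le K$, the number $Ki+s-1$. Identify $i+\theta_{K+s}$ with the main site $(i,s)$. A window contains exactly $K$ consecutive auxiliary sites and one rod of main sites.

If $N$ disjoint windows cover all points, then all their auxiliary sites are occupied. The auxiliary points therefore form the blocks

$$
\{Ki+r_i,\dots,Ki+r_i+K-1\},\qquad0\le i<N,
$$

with $r$ as in (22). Block $i$ contributes $Ki+r_i$ to the degree. Hence $\sum r_i+\sum j_s=d$, and in particular $r_i<K$.

The last window contains the first site of block $N-1$, so it cannot reach a main site of lap $N$. Thus all $j_s<N$. Conversely, block $i$ and lap $i$ together fill one window. These patterns therefore also correspond bijectively to the pairs (22) with the given $d$.

We claim that their shapes satisfy

$$
\Sigma_k\kappa=kK+V_k,\qquad k\le N.\tag{24}
$$

A window whose rod straddles $i\in\{1,\dots,N-1\}$ contains the auxiliary sites $Ki,\dots,Ki+K-1$. Exactly $K-(r_i-r_{i-1})=K-e_i$ of them are occupied. Any other window contains at most $K$ auxiliary points. Lemma 3 gives $\Sigma_k\kappa\le kK+V_k$.

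For the reverse inequality, take an optimal family of rods in the box. Extend each straddling rod to its window, and extend each whole lap $i$ by block $i$. These windows are disjoint, because a family containing lap $i$ has no rod straddling $i$ or $i+1$. They cover $kK+V_k$ points. This proves (24).

The Proposition, (23) and (24) together give (16). ∎

## III. The diffusive limit

We prove (15). Rescale each labelled lattice particle as in (15), at all times $s\le t$. Its path is the sum of its initial position, a martingale, and the drift

$$
\int_0^s\epsilon^{-1}\big(q^{\mathrm{rank}}-1\big)\,ds' .
$$

The martingales have jumps of size $\epsilon$, zero cross-brackets, and brackets $\int_0^sq^{\mathrm{rank}}\,ds'\to s$. By the martingale central limit theorem [19], they converge to independent Brownian motions.

The drifts are uniformly Lipschitz, so the processes are tight. In any subsequential limit, the difference of two coordinates is a continuous semimartingale with bracket $2s$. By the occupation formula, it spends zero time at $0$.

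In a Skorokhod representation, the ranks therefore converge at almost every time. The limiting drift of each particle is minus its rank. The limit thus solves (3) in the moving frame, and weak uniqueness gives (15). ∎

## IV. Contour integral and determinant

Let $u(t,a)$ denote (10). This type of ansatz is standard for the delta Bose gas [20, 21], and we verify it directly. For $t>0$ the integral is smooth, and

$$
\partial_tu=\sum_k\Big[\tfrac12\partial_{a_k}^2-(k-1)\partial_{a_k}\Big]u .
$$

Applying $\partial_{a_k}-\partial_{a_{k+1}}$ produces the factor $-(z_k-z_{k+1}+1)$. At $a_k=a_{k+1}$ the resulting integrand is antisymmetric in $z_k$ and $z_{k+1}$, so this derivative vanishes.

The symmetric extension of $u$ from the ordered sector is therefore $C^1$, with locally Lipschitz gradient. It solves the backward equation of the gas almost everywhere. By the Itô–Krylov formula [22], $u(t-s,y(s))$ is a local martingale for $s<t$.

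To find its terminal value, let $\mu(dv)=\delta_0(dv)-e^{-v}dv$ on $[0,\infty)$. We use

$$
\frac z{z+1}=\int e^{-vz}\mu(dv),\qquad
\int\frac{e^{zb+tz^2/2}}{z-N+1}\frac{dz}{2\pi i}=e^{(N-1)b+(N-1)^2t/2}\,\mathcal N_t\big(b+(N-1)t\big).\tag{25}
$$

Put $b_k=w-a_k$ and

$$
\tilde b_k=b_k-\sum_{j>k}v_{kj}+\sum_{i<k}v_{ik}.
$$

Since $\sum\tilde b_k=\sum b_k$, (25) gives

$$
u=\prod_ke^{(N-k)b_k+\frac t2[(N-1)^2-(k-1)^2]}\int\prod_k\mathcal N_t\big(\tilde b_k+(N-1)t\big)\prod_{i<j}\mu(dv_{ij}).\tag{26}
$$

Thus $|u|\le Ce^{C|a|}$ for bounded times. The gas has bounded drift, so the local martingale is dominated by an integrable variable.

Let $t\to0$, and let $b$ tend to a point with all $b_k\ne0$. By dominated convergence, the integral in (26) tends to

$$
L_N=\int\prod_k\mathbf 1\{\tilde b_k>0\}\prod_{i<j}\mu(dv_{ij}).
$$

If $b_1<0$, then $L_N=0$.

If $b_1>0$, all $b_k$ are positive, and the indicator with $k=N$ equals $1$. Integrate out the variables $v_{kN}$, using

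$$
\int\mathbf 1\{x-v>0\}\,\mu(dv)=e^{-x}\mathbf 1\{x>0\}.
$$

This gives $L_N=e^{-(b_1+\dots+b_{N-1})}L_{N-1}$, and so $L_N=e^{-\sum(N-k)b_k}$.

The terminal value is therefore $\mathbf 1\{y_1(t)\le w\}$ almost surely. Taking expectations proves (10).

Finally, let all $a_k=0$. Cauchy's determinant gives

$$
\prod_{i<j}\frac{z_i-z_j}{z_i-z_j+1}=\det\Big[\frac1{z_i-z_j+1}\Big]\prod_{i<j}\frac{z_j-z_i+1}{z_j-z_i}.
$$

The last product averages to $1$ over permutations of the $z_k$, because antisymmetrizing its numerator keeps only the part of top degree. The rest of the integrand in (10) is symmetric, so this product can be dropped.

Now write

$$
\frac1{z_i-z_j+1}=\int_0^\infty e^{-v_i(z_i-z_j+1)}\,dv_i
$$

and apply (25). With $b=w+(N-1)t$, we find

$$
Q_N(w)=e^{\sum_{j=0}^{N-1}(jb-j^2t/2)}\int_{(0,\infty)^N}\det\big[K_b(v_i,v_j)\big]_{i,j=1}^N\,dv .
$$

Summing over $N$ gives the Fredholm series (11), which converges for all $\zeta$ by Hadamard's inequality. ∎
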